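# EXACT CONDITIONS FOR STRONG CONVERGENCE OF VISCOSITY PROJECTED SUBGRADIENT METHODS IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Xu proved strong convergence of two viscosity versions of the projected ε-subgradient method, assuming square-summable stepsizes and an ε-subdifferential that is bounded on bounded sets. We remove both assumptions. For a lower semicontinuous convex objective that is finite on the feasible set, boundedness is replaced by continuity at a single solution. When the solution is not unique, this continuity is also necessary for the first method to reach its intended limit under all admissible parameters. The conditions on the parameters are replaced by a comparison of sums over intervals of indices. In infinite dimensions, and for bounded regularization weights and error tolerances, the resulting criterion is necessary and sufficient for strong convergence on all such problems. A companion criterion characterizes weak convergence.

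**Key Words and Phrases:** Projection, ε-subgradient, viscosity approximation, strong convergence, necessary and sufficient condition, Hilbert space.

**2020 Mathematics Subject Classification:** 90C25, 47J25, 65K05.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We study the problem

$$\min_{x\in C}\varphi(x), \tag{1.1}$$

where $\varphi:H\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and finite on $C$. The solution set $S$ is assumed nonempty, and $\varphi^*$ is the optimal value. Continuity of $\varphi$ at a point always refers to $\varphi$ as a function on $H$.

The projected subgradient method goes back to Shor [14] and Polyak [12], and Alber, Iusem and Solodov [1] proved its weak convergence in Hilbert spaces. Maingé [9] obtained strong convergence by adding an anchoring term. Fu and Xu [5] extended his result by Moudafi's viscosity approximation method [10], as follows.

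Let $h:C\to H$ be a contraction with constant $\rho\in[0,1)$, and put $F(x)=x-h(x)$. Let $q$ be the fixed point of $P_Sh$, that is, the point of $S$ satisfying

$$\langle F(q),x-q\rangle\ge0,\qquad x\in S. \tag{1.2}$$

Fix $\eta>0$, stepsizes $\lambda_n>0$ and tolerances $\varepsilon_n\ge0$. Starting from $x_0\in C$, choose $u_n\in\partial_{\varepsilon_n}\varphi(x_n)$ at each step. The first algorithm of [5] is

$$x_{n+1}=P_C\Big(x_n-\frac{\lambda_n}{\eta_n}d_n\Big),\quad d_n=u_n+\alpha_nF(x_n),\quad \eta_n=\max\{\eta,\|d_n\|\}. \tag{1.3}$$

Here $(\alpha_n)$ is always a bounded nonnegative sequence, and we set $\gamma_n:=\alpha_n\lambda_n$. The second algorithm is

$$x_{n+1}=\gamma_nh(x_n)+(1-\gamma_n)P_C\Big(x_n-\frac{\lambda_n}{\eta_n}u_n\Big),\quad \eta_n=\max\{\eta,\|u_n\|\}, \tag{1.4}$$

where $\gamma_n\in[0,1]$ and $h(C)\subset C$. An *orbit* is any infinite sequence generated in one of these ways, with any choice of the $u_n$. For both algorithms we write

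$$\delta_n:=\lambda_n^2+\lambda_n\varepsilon_n .$$

With redundant hypotheses omitted, the main results of [5] read as follows.

**Theorem 1.1.** [5, Theorems 4.3 and 4.5] *Let $\varphi:H\to\mathbb R$ be continuous and convex, and let each $\partial_\varepsilon\varphi$ be bounded on bounded sets (Assumption A). If*

$$\sum_n\delta_n<\infty,\qquad \frac{\gamma_n}{\lambda_n}\to0,\qquad \sum_n\gamma_n=\infty, \tag{1.5}$$

*then every orbit of (1.3) or (1.4) converges in norm to $q$.*

Assumption A is a real restriction in infinite dimensions. It excludes, for instance, the familiar continuous convex function $x\mapsto\sum_{j\ge1}x_j^{2j}$ on $\ell^2$. Some assumption on $\varphi$ is nevertheless needed.

**Example 1.** Let $C=\{(s,y)\in\mathbb R^2:y\ge0\}$, with $\varphi(s,y)=y$ on $C$ and $\varphi=+\infty$ elsewhere. In (1.3) take $h=0$, $\eta=1$, $\varepsilon_n=0$ and $\lambda_n=(n+1)^{-2/3}$. Let $\alpha_n=(n+1)^{-1/3}$ if $3\mid n$, and $\alpha_n=0$ otherwise. Then (1.5) holds and $q=0$.

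Start at $(1,0)$, and choose $u_n=(0,-2^{n+1})$ if $3\mid n$ and $u_n=(0,1)$ otherwise. Since $\lambda_{n+1}+\lambda_{n+2}\ge\lambda_n$, the orbit lies on the line $y=0$ whenever $3\mid n$, so these vectors are subgradients. The first coordinate never falls below $\prod_n(1-2^{-n-1})>0$. Hence the orbit does not converge to $q$.

This paper determines the right conditions on both the objective and the parameters. An *interval* is a finite set $J$ of consecutive indices, and $a(J)=\sum_{n\in J}a_n$. For nonnegative sequences, write $a\prec b$ if for every $\theta>0$ there is $N$ such that

$$a(J)\le\theta\,\big(1+b(J)\big)\quad\text{for all intervals }J\subset[N,\infty). \tag{1.6}$$

Our condition on the parameters is

$$\sum_n\lambda_n=\infty\qquad\text{and}\qquad\delta\prec\gamma\prec\lambda. \tag{P}$$

It follows from (1.5). We prove three results.

- If $\varphi$ is continuous at one point of $S$, (P) holds and $\sum\gamma_n=\infty$, then every orbit converges in norm to $q$. Continuity at one point of $C$ suffices for (1.4), and also for (1.3) when $(\alpha_n)$ has bounded variation (Theorem 4.2).
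- Let $\dim H=\infty$ and let $(\varepsilon_n)$ be bounded. Over all problems that are continuous at a solution, weak convergence of all orbits to solutions is equivalent to (P). Strong convergence is equivalent to (P) together with $\sum\gamma_n=\infty$ (Theorem 5.3).
- For each individual problem with more than one solution, all orbits of (1.3) converge to $q$ under all parameters satisfying (1.5) if and only if $\varphi$ is continuous at some solution (Theorem 6.1).

Stepsizes that are not square summable have been used before in related methods. The closest result known to us is that of Helou and Simões [7]. They treat bilevel problems in $\mathbb R^d$ with bounded subgradients, under termwise conditions corresponding to $\delta_n/\gamma_n\to0$ and $\gamma_n/\lambda_n\to0$. That normalization can replace a global Lipschitz condition in estimates of the best function value is classical [12, 14]; see also Grimmer [6]. The interval condition (1.6) is borrowed from stochastic approximation. There it is Kulkarni and Horn's form of the Kushner–Clark condition, and it characterizes the admissible additive noise [8, 15].

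The difficulty specific to our setting is that $\eta_n$ may be unbounded. In (1.3) it then suppresses the viscosity term, while the errors $\delta_n$ need not be summable. We deal with this by showing that $\eta_n$ is bounded on average (Lemmas 3.3 and 4.1).

Section 2 collects the tools. Sections 3 and 4 prove weak and strong convergence, Sections 5 and 6 prove the converse statements, and Section 7 concludes.

## 2. Preliminaries

Weak convergence is written $x_n\rightharpoonup x$, and $\omega_w(x_n)$ is the set of weak cluster points of $(x_n)$. For $x\in C$ and $\varepsilon\ge0$,

$$\partial_\varepsilon\varphi(x)=\{u\in H:\varphi(y)\ge\varphi(x)+\langle u,y-x\rangle-\varepsilon\ \ \forall y\in H\}.$$

The letter $K$ denotes a positive constant that may change from line to line. It may depend on the orbit, but not on $n$ or $J$. A statement holds *for late intervals* if it holds for all intervals contained in some $[N,\infty)$.

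**Proposition 2.1.** (See [2].)

(i) *The projection $P_C$ is nonexpansive. It is positively homogeneous if $C$ is a cone.*

(ii) *At a point $x\in\operatorname{dom}\varphi$, the function $\varphi$ is continuous if and only if it is bounded above near $x$, if and only if $x\in\operatorname{int}\operatorname{dom}\varphi$.*

(iii) *Suppose $\omega_w(x_n)\subset S$, and that for each $p\in S$ there is a summable nonnegative sequence $(a_n)$ with $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+a_n$. Then $(x_n)$ converges weakly to a point of $S$.*

The next fact is also standard; we include its short proof.

**Lemma 2.2.** *For $x\in C$ and $\varepsilon>0$, the set $\partial_\varepsilon\varphi(x)$ is nonempty. If it is bounded, then $\varphi$ is continuous at $x$.*

*Proof.* Let $g$ be the conjugate of $\psi(w)=\varphi(x+w)-\varphi(x)$, so that $\partial_\varepsilon\varphi(x)=\{g\le\varepsilon\}$. By the Fenchel–Moreau theorem, $\psi$ is the conjugate of $g$, and in particular $\inf g=0$. Choose $\bar u$ with $g(\bar u)\le\varepsilon/2$.

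Suppose $\{g\le\varepsilon\}$ lies in the open ball of radius $R$ about $\bar u$. Convexity gives $g(u)\ge\frac{\varepsilon}{2R}\|u-\bar u\|$ outside this ball. Hence $g(u)\ge\frac{\varepsilon}{2R}\|u-\bar u\|-\frac\varepsilon2$ for all $u$. Taking conjugates yields $\psi(w)\le\langle\bar u,w\rangle+\varepsilon/2$ for $\|w\|\le\varepsilon/(2R)$, and Proposition 2.1(ii) applies. □

**Lemma 2.3.** *Let $a,b,c$ be nonnegative sequences.*

(i) *We have $a\prec b$ if $a$ is summable, or if $a_n\le\theta_nb_n$ with $\theta_n\to0$. The set $\{a:a\prec b\}$ is closed under sums, positive multiples and passage to smaller sequences.*

(ii) *If $a\prec b$ and $b(J)\le K(1+c(J))$ for late intervals, then $a\prec c$. In particular, $\prec$ is transitive.*

(iii) *If $a\prec b$ and $b$ is summable, then $a$ is summable.*

(iv) *Condition (P) implies $\gamma+\delta\prec\lambda$, $\lambda_n\to0$ and $\gamma_n\to0$.*

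*Proof.* Parts (i)–(iii) follow directly from (1.6), and they give $\gamma+\delta\prec\lambda$ under (P). One-point intervals then show that $(\gamma_n+\lambda_n^2)/(1+\lambda_n)\to0$. This forces $\lambda_n\to0$, and then $\gamma_n\to0$. □

We need the following version of Xu's lemma [16, Lemma 2.5], in the spirit of [8].

**Lemma 2.4.** *Let $s_n,m_n,a_n\ge0$ satisfy $s_{n+1}\le(1-m_n)s_n+a_n$. If $m_n\to0$, $\sum m_n=\infty$ and $a\prec m$, then $s_n\to0$.*

*Proof.* Given $\theta>0$, take $N$ as in (1.6), so large that $m_n\le1$ for $n\ge N$. If $N\le i\le n$ and $s_k>2\theta$ for all $k\in J=[i,n)$, then

$$s_n\le s_i-2\theta m(J)+a(J)\le s_i+\theta-\theta m(J). \tag{2.1}$$

Since $\sum m_n=\infty$, some $j\ge N$ therefore has $s_j\le2\theta$. For $n>j$, let $i-1$ be the last index in $[j,n)$ with $s_{i-1}\le2\theta$. Then $s_i\le2\theta+a_{i-1}\le4\theta$, and (2.1) gives $s_n\le5\theta$. □

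## 3. Weak convergence of viscosity subgradient methods

To treat both algorithms together, put

$$t_n=\frac{\lambda_n}{\eta_n},\qquad m_n=\begin{cases}\gamma_n/\eta_n&\text{for (1.3)},\\ \gamma_n&\text{for (1.4)},\end{cases}\qquad c_0=\max\{1,2/\eta\}.$$

Then $t_n\le\lambda_n/\eta$, $m_n\le c_0\gamma_n$ and $\lambda_n^2+2t_n\varepsilon_n\le c_0\delta_n$. For $x,p\in C$ we have

$$\langle F(x),x-p\rangle\ge(1-\rho)\|x-p\|^2+\langle F(p),x-p\rangle, \tag{3.1}$$

$$\langle u_n,x_n-p\rangle\ge\varphi(x_n)-\varphi(p)-\varepsilon_n\ge\varphi^*-\varphi(p)-\varepsilon_n. \tag{3.2}$$

The following one-step estimates adapt those of [5].

**Lemma 3.1.** *Let $p\in C$.*

(i) *Every orbit of (1.3) satisfies $\|x_{n+1}-x_n\|\le\lambda_n$ and*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2t_n\langle d_n,x_n-p\rangle+\lambda_n^2. \tag{3.3}$$

(ii) *Every orbit of either algorithm satisfies*

$$\|x_{n+1}-p\|^2\le\big(1-(1-\rho)m_n\big)\|x_n-p\|^2+\frac{m_n\|F(p)\|^2}{1-\rho}+2t_n(\varphi(p)-\varphi^*)+c_0\delta_n. \tag{3.4}$$

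(iii) *If an orbit of either algorithm and the sequence $(\lambda_n)$ are bounded, then*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2t_n\langle u_n,x_n-p\rangle-2m_n\langle F(x_n),x_n-p\rangle+K(\lambda_n^2+m_n^2), \tag{3.5}$$

*with $K$ uniform for $p$ in bounded subsets of $C$.*

*Proof.* For (1.3), parts (i) and (iii) follow from the nonexpansiveness of $P_C$ and $t_n\|d_n\|\le\lambda_n$. By (3.1) and Young's inequality,

$$2\langle F(x_n),x_n-p\rangle\ge(1-\rho)\|x_n-p\|^2-\frac{\|F(p)\|^2}{1-\rho}.$$

Inserting this and (3.2) into (3.3) gives (3.4).

For (1.4), let $y_n=P_C(x_n-t_nu_n)$. Then $\|y_n-x_n\|\le\lambda_n$ and

$$\|y_n-p\|^2\le\|x_n-p\|^2-2t_n\langle u_n,x_n-p\rangle+\lambda_n^2. \tag{3.6}$$

Moreover,

$$\|h(x_n)-p\|^2\le(\rho\|x_n-p\|+\|F(p)\|)^2\le\rho\|x_n-p\|^2+\frac{\|F(p)\|^2}{1-\rho}.$$

These two estimates, (3.2) and the convexity of $\|\cdot\|^2$ give (3.4). Finally,

$$\|x_{n+1}-p\|^2=\|y_n-p\|^2-2\gamma_n\langle y_n-h(x_n),y_n-p\rangle+\gamma_n^2\|y_n-h(x_n)\|^2.$$

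Under the hypotheses of (iii), replacing $y_n$ by $x_n$ in the middle term changes that term by at most $K\gamma_n\lambda_n\le K(\gamma_n^2+\lambda_n^2)$. Now (3.6) gives (3.5). □

Continuity enters the convergence proofs only through the following form of the classical ball argument [12].

**Lemma 3.2.** *If $\varphi$ is continuous at $z\in C$, there are $r,M>0$ such that every orbit satisfies*

$$\langle u_n,x_n-z\rangle\ge r\|u_n\|-M-\varepsilon_n. \tag{3.7}$$

*Proof.* Choose $r,M$ such that $\varphi(z+w)\le\varphi^*+M$ for $\|w\|\le r$. For such $w$,

$$\langle u_n,z+w-x_n\rangle\le\varphi(z+w)-\varphi(x_n)+\varepsilon_n\le M+\varepsilon_n.$$

Take the supremum over $w$. □

**Lemma 3.3.** *Assume (P), and let $\varphi$ be continuous at some $z\in C$. Then every bounded orbit of (1.3) or (1.4) satisfies $\omega_w(x_n)\subset S$.*

*Proof.* By (3.5) and Lemma 2.3(iv), uniformly for $p$ in bounded subsets of $C$,

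$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2t_n\langle u_n,x_n-p\rangle+K(\gamma_n+\delta_n). \tag{3.8}$$

Since the orbit is bounded, $\eta_n\le\|u_n\|+K$, and so $\lambda_n\le t_n\|u_n\|+Kt_n$. Taking $p=z$ and using (3.7), we obtain

$$2r\lambda_n\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+K(t_n+\gamma_n+\delta_n).$$

Sum over an interval $J$. For late intervals, $K(\gamma(J)+\delta(J))\le r(1+\lambda(J))$, and hence

$$\lambda(J)\le K(1+t(J)).$$

It follows that $\sum t_n=\infty$ and $\gamma+\delta\prec t$.

Fix $b>0$ and consider the closed convex set $S_b=\{x\in C:\varphi(x)\le\varphi^*+b\}$. Put $p_n=P_{S_b}x_n$, $D_n=\|x_n-p_n\|$ and $R=1+\sup_n\|x_n-q\|$. Then $D_n\le R$, so $(p_n)$ is bounded. We claim that

$$\varphi(x_n)-\varphi(p_n)\ge bR^{-2}D_n^2, \tag{3.9}$$

which is an instance of Robinson's error bound [13]. The claim is trivial if $x_n\in S_b$. Otherwise $\beta_n:=\varphi(x_n)-\varphi^*>b$, and $q+(b/\beta_n)(x_n-q)\in S_b$ by convexity. Thus

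$$D_n\le\Big(1-\frac b{\beta_n}\Big)R\le\frac Rb(\beta_n-b)\le\frac Rb\big(\varphi(x_n)-\varphi(p_n)\big),$$

and (3.9) follows from $D_n\le R$.

Taking $p=p_n$ in (3.8) and using (3.2) and (3.9), we get

$$D_{n+1}^2\le(1-2bR^{-2}t_n)D_n^2+K(\gamma_n+\delta_n).$$

Lemma 2.4 gives $D_n\to0$. As $S_b$ is weakly closed, $\omega_w(x_n)\subset S_b$. This holds for every $b>0$, and $\bigcap_{b>0}S_b=S$. □

**Theorem 3.4.** *Assume (P) and $\sum\gamma_n<\infty$, and let $\varphi$ be continuous at some point of $C$. Then every orbit of (1.3) or (1.4) converges weakly to a point of $S$.*

*Proof.* By Lemma 2.3(iii), $\sum\delta_n<\infty$. For $p\in S$, inequality (3.4) gives $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+K(\gamma_n+\delta_n)$. The orbit is therefore bounded, and Lemma 3.3 and Proposition 2.1(iii) finish the proof. □

## 4. Strong convergence of viscosity subgradient methods

When $\sum\delta_n=\infty$, inequality (3.4) does not by itself bound the orbits of (1.3), because $m_n$ may be much smaller than $\gamma_n$. The next lemma proves boundedness and compares $m$ with $\gamma$ at the same time. It measures distances from a centre shifted towards the point of continuity by an amount proportional to $\alpha_n$.

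**Lemma 4.1.** *Assume (P), and let $\varphi$ be continuous at $z\in C$. Suppose that $z\in S$ or that $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then every orbit of (1.3) is bounded and satisfies*

$$\gamma(J)\le K(1+m(J))\quad\text{for late intervals }J. \tag{4.1}$$

*Proof.* Let $p=z$ if $z\in S$, and $p=q$ otherwise. Choose $\kappa>0$ with $\kappa\alpha_n\le1$ for all $n$, and set

$$p_n=(1-\kappa\alpha_n)p+\kappa\alpha_nz\in C,\qquad w_n=\|x_n-p_n\|.$$

Under either hypothesis, $L:=\sum\|p_{n+1}-p_n\|$ is finite. Since $p\in S$, a convex combination of (3.2) and (3.7) gives

$$\langle u_n,x_n-p_n\rangle\ge\kappa\alpha_n(r\|u_n\|-M)-\varepsilon_n.$$

Also $\|u_n\|\ge\eta_n-\eta-\alpha_n\|F(x_n)\|$. Hence

$$\langle d_n,x_n-p_n\rangle\ge\alpha_n(\kappa r\eta_n+G_n)-\varepsilon_n, \tag{4.2}$$

where

$$G_n=\langle F(x_n),x_n-p_n\rangle-r\|F(x_n)\|-\kappa(r\eta+M).$$

The sequence $(F(p_n))$ is bounded and $\|F(x_n)\|\le2w_n+\|F(p_n)\|$. By (3.1), therefore, $G_n\ge(1-\rho)w_n^2-K(1+w_n)$. Thus $(G_n)$ is bounded below, and there is $R>0$ such that $G_n\ge0$ whenever $w_n\ge R$.

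Substituting (4.2) into (3.3) yields

$$\|x_{n+1}-p_n\|^2\le w_n^2-2\kappa r\gamma_n-2m_nG_n+c_0\delta_n.$$

The inequality $a^2-b^2\le2a(a-b)$ controls the change of centre:

$$w_{n+1}^2-\|x_{n+1}-p_n\|^2\le2w_{n+1}\|p_{n+1}-p_n\|.$$

Since $\delta\prec\gamma$, there is $N$ with $c_0\delta(J)\le1+\kappa r\gamma(J)$ for all intervals $J\subset[N,\infty)$. Put $W_n=\max_{N\le k\le n}w_k$. Summing the last two displays over $J=[i,n)$, where $N\le i\le n$, gives

$$w_n^2+\kappa r\gamma(J)\le w_i^2+1+2LW_n-2\sum_{k\in J}m_kG_k. \tag{4.3}$$

Given $n\ge N$, take the least $i\in[N,n]$ such that $w_k\ge R$ for all $k\in[i,n)$. Either $i=N$ or $w_{i-1}<R$, so

$$w_i\le R':=\max\{w_N,\ R+\sup_k\lambda_k+L\}.$$

By (4.3), $w_n^2\le R'^2+1+2LW_n$. The right side is nondecreasing in $n$, so $W_n^2\le R'^2+1+2LW_n$. Hence $(W_n)$ is bounded, and so is the orbit.

Now apply (4.3) to an arbitrary interval $J\subset[N,\infty)$. Since $(W_n)$ is bounded and $(G_n)$ is bounded below, we obtain (4.1). □

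**Theorem 4.2.** *Assume (P) and $\sum\gamma_n=\infty$. Every orbit converges in norm to $q$ in each of the following cases:*

(a) *the algorithm is (1.3), and $\varphi$ is continuous at some point of $S$;*

(b) *the algorithm is (1.3), $\varphi$ is continuous at some point of $C$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*

(c) *the algorithm is (1.4), and $\varphi$ is continuous at some point of $C$.*

*Proof.* Put $s_n=\|x_n-q\|^2$. In cases (a) and (b), Lemma 4.1 shows that the orbit is bounded and that (4.1) holds.

In case (c), (4.1) is trivial because $m_n=\gamma_n$. By (3.4), the numbers $\tilde s_n=\max\{0,\,s_n-\|F(q)\|^2/(1-\rho)^2\}$ satisfy

$$\tilde s_{n+1}\le(1-(1-\rho)\gamma_n)\tilde s_n+c_0\delta_n.$$

They tend to zero by Lemma 2.4, so the orbit is again bounded.

In all three cases, (4.1) implies $\sum m_n=\infty$ and $\delta\prec m$. Lemma 3.3 gives $\omega_w(x_n)\subset S$, so by (1.2),

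$$\sigma_n:=\max\{0,-\langle F(q),x_n-q\rangle\}\to0.$$

Take $p=q$ in (3.5) and use (3.1) and (3.2). This gives

$$s_{n+1}\le(1-2(1-\rho)m_n)s_n+a_n,\qquad a_n=m_n(2\sigma_n+Km_n)+K\delta_n.$$

Since $m_n\to0$, Lemma 2.3 shows that $a\prec2(1-\rho)m$. Lemma 2.4 now yields $s_n\to0$. □

**Remark 4.3.** By Lemma 2.3(i), Theorem 4.2 contains Theorem 1.1. To compare the two, take in (1.3)

$$\lambda_n=(n+1)^{-a},\qquad\alpha_n=(n+1)^{-b},\qquad\varepsilon_n=(n+1)^{-c},\qquad a,b,c>0.$$

Condition (1.5) requires $a+b\le1$, $a>\frac12$ and $a+c>1$. The parameter conditions of Theorem 4.2 hold exactly when

$$a+b\le1\qquad\text{and}\qquad b<\min\{a,c\}.$$

Indeed, the last inequality gives $\delta_n/\gamma_n\to0$. If it fails, then $\delta_n\ge\gamma_n$, which excludes $\delta\prec\gamma$ when $\sum\gamma_n=\infty$.

More generally, suppose only that $\lambda_n\to0$, $\varepsilon_n\to0$ and $\sum\lambda_n=\infty$. The nonincreasing sequence

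$$\alpha_n=\max\Big\{\sup_{k\ge n}(\lambda_k+\varepsilon_k)^{1/2},\ (\lambda_0+\dots+\lambda_n)^{-1}\Big\}$$

satisfies $\alpha_n\to0$, $\delta_n\le\alpha_n\gamma_n$ and $\sum\gamma_n=\infty$. It therefore meets the parameter conditions of Theorem 4.2(b).

**Remark 4.4.** Condition (P) requires neither $\alpha_n\to0$ nor a termwise bound of $\delta_n$ by $\gamma_n$. Let $\lambda_n=(n+1)^{-1/2}$ and $\varepsilon_n=0$. Let $\alpha_n=1$ at the indices $n_k=\lfloor k^{3/2}\rfloor$, and $\alpha_n=0$ elsewhere. Over the block $[n_k,n_{k+1})$, the sums of $\delta$, $\gamma$ and $\lambda$ have orders $k^{-1}$, $k^{-3/4}$ and $k^{-1/4}$. Every interval consists of whole blocks and at most two partial ones. Hence (P) holds and $\sum\gamma_n=\infty$.

## 5. Necessity of the parameter conditions

In this section $\dim H=\infty$, and one of the two algorithms is fixed together with its parameters. A *test orbit* is an orbit with $x_0=0$ and $h=0$, for a problem (1.1) in which $\varphi$ is Lipschitz on $H$ and $C$ is a closed convex cone.

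By Proposition 2.1(i), a test orbit satisfies

$$x_{n+1}=P_C\big((1-m_n)x_n-\tau_nu_n\big),\qquad \tau_n=\begin{cases}t_n&\text{for (1.3)},\\(1-\gamma_n)t_n&\text{for (1.4)}.\end{cases} \tag{5.1}$$

Put $\bar\alpha=\sup\alpha_n$ for (1.3) and $\bar\alpha=0$ for (1.4). Then

$$\eta\le\eta_n\le\max\{\eta,\ \|u_n\|+\bar\alpha\|x_n\|\}. \tag{5.2}$$

Let $\bar m_n$ and $\bar\tau_n$ be the values that $m_n$ and $\tau_n$ take when $\eta_n=\eta$. They depend only on the parameters, and $m_n\le\bar m_n$.

**Lemma 5.1.** *Let $(\varepsilon_n)$ be bounded. If every test orbit converges weakly to a solution, then (P) holds.*

*Proof.* Fix orthonormal vectors $e,e_0,e_1,\dots$ in $H$.

*Step 1: $\sum\lambda_n=\infty$.* Every test orbit satisfies $\|x_{n+1}\|\le\|x_n\|+\lambda_n$. If $\sum\lambda_n<R<\infty$, no test orbit for $C=H$ and $\varphi(x)=\|x-Re\|$ can converge weakly to the solution.

*Step 2: $\gamma_n\to0$ and $\gamma\prec\lambda$.* Fix $R>0$ with $4R\bar\alpha\le\eta$. For $0<c\le\eta/2$, take $C=H$ and $\varphi(x)=c|\langle x,e\rangle-R|$, and always choose a subgradient $u_n\in\{ce,-ce\}$. Then $x_n=s_ne$, and $s_n\to R$ by hypothesis. For large $n$ we have $R/2\le s_n\le2R$, so $\eta_n=\eta$ by (5.2), and

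$$\bar m_ns_n\pm c\bar\tau_n=s_n-s_{n+1}. \tag{5.3}$$

In particular, $|\bar m_ns_n-c\bar\tau_n|\le|s_n-s_{n+1}|\to0$. Using this first for $c=\eta/2$ and then for $c=\eta/16$, we find

$$\tfrac\eta2\bar\tau_n\le2R\bar m_n+o(1)\le\tfrac\eta4\bar\tau_n+o(1).$$

Thus $\bar\tau_n\to0$ and $\bar m_n\to0$, so $\gamma_n\to0$.

Summing (5.3) gives $\frac R2\bar m(J)\le c(1+\bar\tau(J))$ for late intervals. Since $c$ is arbitrarily small, $\bar m\prec\bar\tau$. Now $\bar m$ is a positive multiple of $\gamma$ and $\bar\tau_n\le\lambda_n/\eta$, so $\gamma\prec\lambda$.

*Step 3: $\delta\prec\gamma$.* Fix $N$ with $\bar m_n\le\frac12$ for $n\ge N$. Suppose $\delta\not\prec\gamma$. Then $a\not\prec\gamma$ for one of the sequences $a_n=\lambda_n\varepsilon_n$ and $a_n=\lambda_n^2$. Hence there are $\theta>0$ and successive disjoint intervals $J_1,J_2,\dots$ in $[N,\infty)$ with

$$a(J_k)>\theta(1+\gamma(J_k)). \tag{5.4}$$

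If $\sum\gamma_n=\infty$, we choose them so far apart that the sum of $\gamma_n$ over each gap is at least $1$. Let $A=\bigcup_kJ_k$.

We shall construct a test orbit with bounded $(u_n)$ and with $u_n=0$ for $n\notin A$. It stays at $0$ up to the first index of $A$. Being weakly convergent, it is bounded, so (5.2) provides $c>0$ with

$$m_n\ge c\gamma_n,\qquad\tau_n\ge c\lambda_n\qquad(n\ge N). \tag{5.5}$$

The orbit will yield a convergent sequence $w_n\ge0$ and a constant $c'>0$ such that, for $n\ge N$,

$$w_{n+1}\ge(1-2m_n)w_n+c'a_n\quad(n\in A),\qquad w_{n+1}\le(1-m_n)w_n\quad(n\notin A). \tag{5.6}$$

*The case $a_n=\lambda_n\varepsilon_n$.* Let $E>\sup\varepsilon_n$, $C=H$ and $\varphi(x)=E\max\{0,-1-\langle x,e\rangle\}$. Every point $se$ with $s\ge0$ is a minimizer. For such $s$ and $\kappa=\varepsilon_n/(1+s)\in[0,E]$,

$$\varphi(y)\ge\kappa(-1-\langle y,e\rangle)=\langle-\kappa e,y-se\rangle-\varepsilon_n\qquad(y\in H),$$

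so $-\kappa e\in\partial_{\varepsilon_n}\varphi(se)$. Choose this vector for $n\in A$. Inductively, $x_n=s_ne$ with $s_n\ge0$, and

$$s_{n+1}=(1-m_n)s_n+\frac{\tau_n\varepsilon_n}{1+s_n}\qquad(n\in A).$$

For $n\notin A$ the last term is absent. The sequence $w_n=s_n$ converges by hypothesis and satisfies (5.6) by (5.5).

*The case $a_n=\lambda_n^2$.* We combine a Lorentz cone with the maximum function familiar from lower complexity bounds [11]:

$$C=\{se+y:y\perp e,\ \|y\|\le s\},\qquad\varphi(x)=\sup_j\langle x,e_j\rangle.$$

The function $\varphi$ is $1$-Lipschitz and vanishes at $0$. It is nonnegative because $\langle x,e_j\rangle\to0$. For $y\perp e$ and $\|y\|>s\ge0$,

$$P_C(se+y)=\frac{s+\|y\|}{2}\Big(e+\frac y{\|y\|}\Big). \tag{5.7}$$

Choose $u_n=e_n$ for $n\in A$. We claim that $x_n=s_ne+y_n$, where $\|y_n\|=s_n$ and $y_n$ is a combination of $e_0,\dots,e_{n-1}$ with nonpositive coefficients. At such a point $\varphi(x_n)=0=\langle x_n,e_n\rangle$, so both $0$ and $e_n$ are subgradients. By (5.1) and (5.7), either choice preserves the stated form, which proves the claim.

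For $n\in A$,

$$2s_{n+1}=(1-m_n)s_n+\sqrt{(1-m_n)^2s_n^2+\tau_n^2},$$

and therefore $s_{n+1}^2\ge(1-m_n)^2s_n^2+\tau_n^2/4$. For $n\notin A$, $s_{n+1}=(1-m_n)s_n$. The sequence $w_n=s_n^2=\langle x_n,e\rangle^2$ converges by hypothesis and satisfies (5.6) by (5.5).

In both cases, summing (5.6) over $J_k$ and using the convergence of $(w_n)$ gives

$$c'a(J_k)\le o(1)+2c_0\gamma(J_k)\max_{n\in J_k}w_n. \tag{5.8}$$

If $\sum\gamma_n<\infty$, the right side tends to zero, contrary to (5.4). If $\sum\gamma_n=\infty$, then (5.5) and (5.6), applied across the gaps, give $\lim w_n\le\exp(-c)\lim w_n$. Thus $w_n\to0$, and (5.8) again contradicts (5.4). □

The next construction uses the Gaussian curve and the shrinking sequence along it that Bauschke and Tung [3] employed for firmly nonexpansive mappings. We fit a nonsmooth objective to this sequence and to the prescribed parameters.

**Lemma 5.2.** *Suppose $\sum\lambda_n=\infty$ and $\sum\gamma_n<\infty$. Then some test orbit converges in norm to a point different from $q$, and some test orbit does not converge in norm.*

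*Proof.* Fix $N$ with $\bar m_n\le\frac12$ for $n\ge N$. Define $\nu_{N+1}=\bar\tau_N$ and, for $n>N$,

$$\nu_{n+1}=(1-\bar m_n)\nu_n,\qquad\ell_n=\bar\tau_n/\nu_{n+1}.$$

Then $\nu_n\downarrow\nu_\infty>0$, $\ell_n>0$ and $\sum\ell_n=\infty$. Choose $c>0$ with $c(1+\bar\alpha\bar\tau_N)\le\eta$.

Both examples have $C=H$, $\varphi\ge0$ and $\varphi(0)=0$, so $q=0$. Both orbits use $u_n=0$ for $n<N$. They satisfy $\|u_n\|\le c$ and $\|x_n\|\le c\bar\tau_N$ at every step, so $\eta_n=\eta$ throughout by (5.2).

For the first, let $e$ be a unit vector and $\varphi(x)=c\max\{0,-\langle x,e\rangle\}$. Choose $u_N=-ce$ and $u_n=0$ afterwards. Then $x_n=c\nu_ne\to c\nu_\infty e\ne q$.

For the second, take unit vectors $g(s)$, $s\in\mathbb R$, with

$$\langle g(s),g(s')\rangle=\exp(-(s-s')^2),\qquad g(s)\rightharpoonup0\quad(s\to\infty).$$

The functions $\xi\mapsto(4/\pi)^{1/4}\exp(-2(\xi-s)^2)$ have these properties in $L^2(\mathbb R)$, which embeds isometrically in $H$. For $k\ge0$ set

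$$\Delta_k=\frac1{k+1},\qquad z_k=\exp\Big(-\sum_{j<k}\Delta_j^2\Big)\,g\Big(\sum_{j<k}\Delta_j\Big),\qquad f_k=z_k-z_{k+1}.$$

Then $z_k\rightharpoonup0$, $\exp(-\pi^2/6)\le\|z_k\|\le1$ and $\langle z_0,z_k\rangle>0$. For $l>k$ and $D=\sum_{k<j<l}\Delta_j$,

$$\langle f_k,z_l\rangle=\|z_k\|\|z_l\|\big[\exp(-(D+\Delta_k)^2)-\exp(-D^2-\Delta_k^2)\big]\le0, \tag{5.9}$$

with equality for $l=k+1$. In particular, $\|f_k\|^2=\|z_k\|^2-\|z_{k+1}\|^2\in(0,1)$.

We partition the indices $n>N$ into successive intervals $J_0,J_1,\dots$, chosen inductively. Once $J_k$ is chosen, put $T_k=\ell(J_k)$, $v_k=f_k/T_k$ and

$$y_n=z_{k+1}+\Big(\sum_{j\in J_k,\ j\ge n}\ell_j\Big)v_k\quad(n\in J_k),\qquad b_k=\min_{n\in J_k}\langle v_k,y_n\rangle.$$

Since $v_k\perp z_{k+1}$, we have $b_k>0$. We take each $J_k$ so long that $T_k\ge1$ and $T_k\ge1/b_j$ for all $j<k$. Note that $y_{N+1}=z_0$. For $n\in J_k$, the point $y_n$ lies on the segment $[z_k,z_{k+1}]$, $\|y_n\|\ge\|z_{k+1}\|$, and $y_{n+1}=y_n-\ell_nv_k$.

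Define the $c$-Lipschitz convex function

$$\varphi(x)=c\max\Big\{0,\ -\langle z_0,x\rangle,\ \sup_j\langle v_j,x\rangle\Big\}.$$

Let $n\in J_k$. Then $-\langle z_0,y_n\rangle<0$, and $\langle v_j,y_n\rangle\le0$ for $j<k$ by (5.9). For $j>k$,

$$\langle v_j,y_n\rangle\le1/T_j\le b_k\le\langle v_k,y_n\rangle.$$

Thus $cv_k$ is a subgradient of $\varphi$ at every positive multiple of $y_n$.

Choose $u_N=-cz_0\in\partial\varphi(0)$ and $u_n=cv_k$ for $n\in J_k$. By (5.1) and induction, $x_n=c\nu_ny_n$ for all $n>N$. Hence $x_n\rightharpoonup0$, while $\|x_n\|\ge c\nu_\infty\exp(-\pi^2/6)$ for $n>N$. □

**Theorem 5.3.** *Let $\dim H=\infty$. Fix (1.3) or (1.4) and its parameters, with $(\varepsilon_n)$ bounded. The following are equivalent:*

(W1) *Condition (P) holds.*

(W2) *For every problem with $\varphi$ continuous at some point of $S$, and every $h$, all orbits converge weakly to points of $S$.*

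(W3) *Every test orbit converges weakly to a point of $S$.*

*The following are also equivalent:*

(S1) *Condition (P) holds and $\sum\gamma_n=\infty$.*

(S2) *For every problem with $\varphi$ continuous at some point of $S$, and every $h$, all orbits converge in norm to $q$.*

(S3) *Every test orbit converges in norm to a point of $S$.*

(S4) *Every test orbit converges weakly to $q$.*

*Proof.* Theorems 3.4 and 4.2 show that (W1) implies (W2), which contains (W3). Lemma 5.1 shows that (W3) implies (W1).

By Theorem 4.2, (S1) implies (S2), which contains (S3) and (S4). Each of (S3) and (S4) implies (W3), and hence (P). Lemma 5.2 then rules out $\sum\gamma_n<\infty$. □

## 6. Necessity of continuity at one point

We now fix the problem and let the parameters vary. The dimension of $H$ is arbitrary.

**Theorem 6.1.** *Fix $\varphi$, $C$, $h$ and $\eta$ as in Section 1, and consider algorithm (1.3).*

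(i) *Suppose $C$ has more than one point. All orbits converge in norm to $q$, for all parameters satisfying (1.5) with $(\alpha_n)$ nonincreasing, if and only if $\varphi$ is continuous at some point of $C$.*

(ii) *Suppose $S$ has more than one point. All orbits converge in norm to $q$, for all parameters satisfying (1.5), if and only if $\varphi$ is continuous at some point of $S$.*

*Both statements remain true if (1.5) is replaced by (S1), or norm convergence by weak convergence.*

*Proof.* Sufficiency follows in all cases from Theorem 4.2. For necessity, it is enough to find parameters satisfying (1.5), and an orbit that stays in a closed ball not containing $q$. If $x_0=p\in C$, then (3.4) gives

$$\sup_n\|x_n-p\|^2\le\frac{\|F(p)\|^2}{1-\rho}\sum_nm_n+2(\varphi(p)-\varphi^*)\sum_nt_n+c_0\sum_n\delta_n, \tag{6.1}$$

where the middle term is absent if $p\in S$. Let $\xi\in(0,1)$.

(i) Suppose $\varphi$ is continuous at no point of $C$. Start from $p\in C\setminus\{q\}$, with

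$$\lambda_n=\varepsilon_n=\xi(n+1)^{-2/3},\qquad\alpha_n=(n+1)^{-1/3}.$$

These parameters satisfy (1.5). By Lemma 2.2, each $\partial_{\varepsilon_n}\varphi(x_n)$ is unbounded, so we can choose $u_n$ with $\eta_n\ge2^n$. Then $\sum m_n\le\sum t_n\le2\xi$ and $\sum\delta_n=O(\xi^2)$. For small $\xi$, the right side of (6.1) is less than $\|p-q\|^2$, as required.

(ii) Suppose $\varphi$ is continuous at no point of $S$. In view of (i), we may assume that it is continuous at some point of $C$. By Proposition 2.1(ii), $\operatorname{int}\operatorname{dom}\varphi$ is then a nonempty open convex set disjoint from $S$. Separate these two sets. Since $S\subset\operatorname{dom}\varphi$, we obtain a unit vector $v$ and $b\in\mathbb R$ such that

$$\psi(x):=b-\langle v,x\rangle\ge0\ \text{ on }\operatorname{dom}\varphi,\qquad\psi=0\ \text{ on }S.$$

For $y\in\operatorname{dom}\varphi$ we have $\langle v,y-x\rangle\le\psi(x)$. Consequently, for $x\in C$ and $T\ge0$,

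$$\partial_\varepsilon\varphi(x)+Tv\subset\partial_{\varepsilon+T\psi(x)}\varphi(x). \tag{6.2}$$

Start from $p\in S\setminus\{q\}$. We build the parameters and the orbit together, in stages $k=1,2,\dots$.

Stage $k$ begins with steps in which $\alpha_n=0$. The $j$th of these uses $\lambda_n=\varepsilon_n=\xi2^{-k}/j$ and any $u_n\in\partial_{\varepsilon_n}\varphi(x_n)$. If such steps were continued forever, the iterates would converge weakly to a point of $S$ by Theorem 3.4. After finitely many of them we therefore reach an iterate with

$$2^{k+1}\psi(x_n)\le\tfrac12\xi k^{-2/3}.$$

From this iterate we make one more step, with

$$\lambda_n=\varepsilon_n=\xi k^{-2/3},\qquad\alpha_n=k^{-1/3}.$$

Take $u\in\partial_{\varepsilon_n/2}\varphi(x_n)$. By (6.2), both $u$ and $u+2^{k+1}v$ belong to $\partial_{\varepsilon_n}\varphi(x_n)$. At least one of them gives $\|d_n\|\ge2^k$, and we choose it as $u_n$. This ends stage $k$.

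The resulting parameters satisfy $\alpha_n\to0$, $\sum\gamma_n=\xi\sum_k1/k=\infty$ and

$$\sum_n\delta_n\le2\xi^2\sum_k\Big(4^{-k}\sum_jj^{-2}+k^{-4/3}\Big)=O(\xi^2).$$

Thus (1.5) holds. Moreover $\sum m_n\le\xi$. Since $p\in S$, the right side of (6.1) is less than $\|p-q\|^2$ for small $\xi$. □

**Remark 6.2.** The continuity hypothesis cannot be dropped for (1.4) either. Suppose $\varphi$ is continuous at no point of $C$, and let $p\in C\setminus S$. Take $h\equiv p$, $x_0=p$ and $\gamma_n=\xi/(n+1)$, and choose $\lambda_n$, $\varepsilon_n$ and $u_n$ as in part (i). Then $F(p)=0$, so the first term of (6.1) is absent. For small $\xi$ the orbit stays in a closed ball disjoint from $S$.

## 7. Conclusions

The viscosity subgradient methods of Maingé [9] and of Fu and Xu [5] converge strongly under (P) and $\sum\gamma_n=\infty$, provided the objective is continuous at one solution (Theorem 4.2). For algorithm (1.3) on a problem with several solutions, this continuity is the exact replacement for Assumption A (Theorem 6.1). With nonincreasing weights it relaxes to continuity at one feasible point, the usual qualification in the subdifferential sum rule [4].

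In infinite dimensions, with bounded weights and tolerances, Theorem 5.3 divides the parameters into three classes. If (P) holds and $\sum\gamma_n=\infty$, strong convergence is guaranteed. If (P) holds and $\sum\gamma_n<\infty$, only weak convergence is guaranteed. If (P) fails, even weak convergence to a solution fails for some Lipschitz problem.

The necessity statements concern all admissible choices of $u_n$. Weaker parameter conditions may suffice in a fixed finite dimension or under a particular rule for selecting subgradients.
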